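\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newcommand{\pr}{{\rm pr}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Abundance estimation in logistic capture-recapture models
when covariates are missing arbitrarily but one independent
continuous covariate is observed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods for capture-recapture data with incomplete covariates usually assume
that values are missing at random. Without this assumption a missing covariate
acts as latent heterogeneity, under which the abundance is in general not
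identifiable. We study the model in which the logit of the capture probability
is $\eta(X)+U$, where $X$ is recorded for every captured individual and $U$,
the effect of the remaining covariates, is independent of $X$. The function
$\eta$, the distribution of $U$ and the missingness mechanism are unspecified.
We show that $K\geq3$ capture occasions identify the abundance whenever
$\eta(X)$ has a continuous distribution. Two occasions never do if the
remaining covariates are unrecorded and $\eta$ is bounded below. For bounded
scalar $X$ and $\eta$ in a known compact class, we give a lower confidence
limit that is valid in finite samples and, under the identifying conditions,
consistent for the abundance itself. Suppose further that $\eta$ is linear
with slope in a known positive range, that $X$ has a density bounded away from
zero on an interval, and that $U$ has known bounds. For a population of size
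$\nu$ and $K\geq3$, the minimax relative error is then of exact order
$\{\nu^{1/2}(\log\nu)^{K-1}\}^{-\omega}$, where $\omega\in(0,1)$ is a ratio of
elliptic integrals. The order is the same whether all values of the remaining
covariates may be missing or only a small fixed fraction.
\end{abstract}

\section{Introduction}

Capture-recapture experiments are a standard source of information on the
abundance of a population that cannot be enumerated. We consider a closed
population of size $\nu$ sampled on $K$ occasions. Individuals differ in how
easily they are caught, and an abundance estimate depends heavily on how these
differences are described. The usual description is the logistic regression on
individual covariates of \citet{huggins89} and \citet{alho90}, for which
\citet{liu17} developed full empirical likelihood inference.

The covariates are often incomplete. \citet{xi09} handled this with a
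parametric covariate distribution, and \citet{lee16} with weighting and
imputation. \citet{liu25} constructed a full empirical likelihood for a
categorical covariate $X$ that is always recorded and further covariates $Y$
that may be missing. They established root-$\nu$ asymptotic normality and a
chi-square limit for the likelihood ratio, and their simulations show that
dropping the incomplete records causes severe bias. \citet{liu24} and
\citet{dulce26} allow $X$ to be continuous. All these methods assume that $Y$
is missing at random (MAR). The assumption fails when, for example, one sex is
harder to recognize than the other. Nor do the methods cover covariates that
were never measured.

Once MAR is dropped, $Y$ acts as latent heterogeneity, for which the known
results are discouraging. With an unspecified distribution of capture
probabilities and no covariates, the abundance is not identifiable
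\citep{huggins01, link03}, even if those probabilities are bounded away from
zero \citep{link04}. One response is to restrict the mixing distribution to a
parametric or finite family \citep{holzmann06, aleshin20}, possibly together
with covariates \citep{forcina21}. Another is to estimate only a lower bound
\citep{chao87, mao08, farcomeni12}. This raises the question of whether a
covariate that is always recorded can make up for those that are not.

In this paper we answer the question for the model in which the logit of the
capture probability is $\eta(X)+U$ and the latent effect $U$ is independent of
$X$. We assume no parametric form for the distribution of $U$ and nothing about
the missingness mechanism. There are three main results.

First, the abundance is identifiable if $K\geq3$ and $\eta(X)$ has no atoms,
although $\eta$ is unknown. For $K=2$, unrecorded $Y$ and $\eta$ bounded below,
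it is not identifiable at any parameter value. If $X$ has finitely many values
and $U$ has infinite support, an arbitrarily small missing fraction can destroy
identifiability, whatever $K$ is.

Second, when $X\in[0,1]$ and $\eta$ lies in a known compact class, we construct
a lower confidence limit that is valid in finite samples. Under the identifying
conditions it is consistent for $\nu$ itself. This needs no bound on $U$.

Third, we find the exact minimax rate, including its logarithmic factor, when
$K\geq3$, $\eta$ is linear with slope in a known positive range, the density of
$X$ is bounded below on $[0,1]$, and $U$ has known bounds. The rate is
polynomial but slower than root-$\nu$, and an explicit estimator attains it.
The lower bound holds even if at most one percent of the values of $Y$ are
missing. The slope and the population distribution of $X$ remain root-$\nu$
estimable.

These results rest on an identity by which the zero-truncated counts at $X=x$
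reveal $K-1$ derivatives of the log mean capture probability. We know of no
earlier identification theorem for the Huggins--Alho model with an unspecified
random effect, but several of our ideas have precedents. \citet{elbers82} used
a regressor to identify a frailty distribution in duration data, and
\citet{lewbel02} used derivative identities in truncated regression. Optimizing
over a Kolmogorov neighborhood to get one-sided limits is due to
\citet{donoho88}, and \citet{mao07} applied it to the number of classes.
Extrapolation by a low-degree Chebyshev expansion, and its power-law error up
to logarithmic factors, is due to \citet{demanet19}; see also
\citet{grabovsky20}. Our negative results hide a change of density in the
missingness mechanism, as in the realizable contamination model of
\citet{ma24}.

Section 2 describes the model, states the results, and extends them to
behavioral response and, in part, to time effects. Section 3 discusses their
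limitations. All proofs are in the Appendix.

\section{Inference under Arbitrary Missingness}

\subsection{Model and Data}

The $\nu$ individuals are independent and identically distributed. A generic
individual has a covariate $X$, which is recorded if the individual is ever
captured, and further covariates $Y$. Let $D_{(k)}$ indicate capture on
occasion $k$, let $D=\sum_{k=1}^K D_{(k)}$, and let $g(t)=e^t/(1+e^t)$. We
assume that the $D_{(k)}$ are independent given $(X,Y)$, with
\begin{equation}\label{model}
\pr(D_{(k)}=1\mid X,Y)=g\{\eta(X)+U\},\qquad U\text{ independent of }X.
\end{equation}
Here $\eta$ is a measurable real function and $U$ is a real function of
$(X,Y)$. Write $F$ and $G$ for the distributions of $X$ and $U$, and put
$\theta=(F,\eta,G)$.

The Huggins--Alho model with logit $\beta_0+\beta_1X+\beta_2^\top Y$ has this
form whenever $Y=\rho(X)+\varepsilon$, with $\rho$ arbitrary and $\varepsilon$
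independent of $X$. One takes $\eta(x)=\beta_1x+\beta_2^\top\rho(x)$ and
$U=\beta_0+\beta_2^\top\varepsilon$. Thus $X$ and $Y$ may be dependent.

Let $R=1$ if $Y$ is recorded and $R=0$ otherwise. The \emph{missing
probability} is the conditional probability of $R=0$ given $(X,Y)$ and the
capture history. It is unrestricted and may be identically one. The data are
the number $n$ of captured individuals and their records
$(X_i,D_i,R_i,R_iY_i)$. Our procedures do not use $R_i$ or $Y_i$, so their
properties hold under every mechanism.

Let $p_\theta=\pr(D>0)$, and let $P_\theta$ be the distribution of $(X,D)$
given $D>0$. Then $n\sim{\rm B}(\nu,p_\theta)$, and given $n$ the pairs
$(X_i,D_i)$ are a random sample from $P_\theta$. Following \citet{link03}, we
call the abundance identifiable if the distribution of a captured individual's
record determines $p_\theta$.

\subsection{Identifiability}

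Put $q=K-1$ and
\[
m(t)=\int g(t+u)\dd G(u),\qquad L(t)=\log m(t).
\]
Since $g'=g(1-g)$, the derivative $g^{(j)}$ is a polynomial in $g$ of degree
exactly $j+1$ with no constant term. Hence $g,g',\ldots,g^{(q)}$ and the
binomial probabilities $\binom Kk g^k(1-g)^{K-k}$, $1\leq k\leq K$, are two
bases of the same space. There are therefore known functions $b_0,\ldots,b_q$,
all vanishing at zero, such that
\begin{equation}\label{moments}
\e\{b_j(D)\mid X=x\}=m^{(j)}\{\eta(x)\},\qquad 0\leq j\leq q.
\end{equation}
The first three are
\[
b_0(d)=\frac dK,\qquad b_1(d)=\frac{d(K-d)}{K(K-1)},\qquad
b_2(d)=\frac{d(K-d)(K-2d)}{K(K-1)(K-2)}.
\]
Let $b=(b_0,\ldots,b_q)$. For $1\leq j\leq q$, the chain rule gives
$L^{(j)}=\Psi_j(m,m',\ldots,m^{(q)})$, where $\Psi_j(y_0,\ldots,y_q)$ is a
polynomial in the ratios $y_i/y_0$. For example, $\Psi_1=y_1/y_0$ and
$\Psi_2=y_2/y_0-(y_1/y_0)^2$. Conditioning on $D>0$ divides all the
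expectations in \eqref{moments} by the same number, so
\begin{equation}\label{key}
L^{(j)}\{\eta(x)\}=\Psi_j\big[\e\{b(D)\mid X=x,\,D>0\}\big],
\qquad 1\leq j\leq q.
\end{equation}
The right side is determined by $P_\theta$. So is the measure
$\mu_\theta(B)=\e\{b_0(D)I(X\in B)\mid D>0\}$, which has density
$m(\eta)/p_\theta$ with respect to $F$. Because $L(\infty)=0$,
\begin{equation}\label{total}
\frac1{p_\theta}=\int\exp\Big[\int_0^\infty L'\{\eta(x)+r\}\dd r\Big]
\dd\mu_\theta(x).
\end{equation}
The problem is thus to continue $L'$ to the right of the range of $\eta$
without knowing $\eta$.

\begin{theorem}\label{thm-id}
Assume Model \eqref{model}.
\begin{itemize}
\item[(a)] Suppose $K\geq3$ and $\eta(X)$ has no atoms under $\theta$. If
$\tilde\theta$ is any parameter with $P_{\tilde\theta}=P_\theta$, then
$p_{\tilde\theta}=p_\theta$ and $\tilde F=F$. Moreover, for some constant
$t_0$, $\tilde\eta=\eta+t_0$ holds $F$-almost everywhere and $\tilde G$ is the
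distribution of $U-t_0$.
\item[(b)] Suppose $K=2$ and $\eta$ is bounded below. For all $F$, all $G$ and
every $p\in(0,p_\theta)$, there is a $\tilde\theta$ with
$P_{\tilde\theta}=P_\theta$ and $p_{\tilde\theta}=p$, in which $\tilde\eta$ is
a constant multiple of $\eta$.
\item[(c)] Suppose $X$ takes finitely many values, $G$ has infinite support and
$Y=U$. For every $K$ and $\delta\in(0,1]$, there are a parameter
$\tilde\theta=(F,\eta,\tilde G)$ with $p_{\tilde\theta}<p_\theta$ and two
mechanisms with missing probability at most $\delta$, under which $\theta$ and
$\tilde\theta$ give the same distribution of $(X,D,R,RY)$ given $D>0$.
\end{itemize}
\end{theorem}

In part (b), assuming that $\eta$ is linear does not help. Part (c) adapts the
moment-matching argument of \citet{link03}. It shows that with a categorical
$X$, as in \citet{liu25}, some assumption on the mechanism is needed.

\subsection{A confidence limit}

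Let $X\in[0,1]$, and let $\mathcal H$ be a compact subset of $C[0,1]$, such as
the functions with a given bound and a given Lipschitz constant. Let
$\Theta(\mathcal H)$ contain all $\theta$ with $\eta\in\mathcal H$, both $F$
and $G$ being arbitrary. For two distributions of $(X,D)$, let $d_{\rm KS}$ be
the Kolmogorov distance between the corresponding distributions of $X+2D$.
Write $P_n$ for the empirical distribution of the $(X_i,D_i)$. For $a\in(0,1)$,
define
\begin{align*}
e_n&=\{\log(4n/a)/(2n)\}^{1/2},\\
\bar p&=\sup\{p_\theta:\theta\in\Theta(\mathcal H),\
d_{\rm KS}(P_\theta,P_n)\leq e_n\},\\
\nu_L&=\inf\big\{v\geq n: v\bar p+\{v\log(2/a)/2\}^{1/2}\geq n\big\}.
\end{align*}
We set $\bar p=1$ if its defining set is empty, and $\nu_L=0$ if $n=0$.

\begin{theorem}\label{thm-ci}
Assume Model \eqref{model} with $\theta\in\Theta(\mathcal H)$.
\begin{itemize}
\item[(a)] For all $K$ and $\nu$, $\pr(\nu_L\leq\nu)\geq1-a$.
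\item[(b)] If $K\geq3$ and $\eta(X)$ has no atoms, then $\nu_L/\nu\to1$ in
probability as $\nu\to\infty$ with $\theta$ fixed.
\end{itemize}
\end{theorem}

The limit is never smaller than $n$. By part (b) it is also a consistent
abundance estimator, even when capture probabilities come arbitrarily close to
zero.

\subsection{Estimation and asymptotics}

For a uniform rate we must exclude large numbers of individuals that are almost
never caught. Fix $K\geq3$ and constants $0<\beta_-<\beta_+<\infty$,
$-\infty<u_-<u_+<\infty$ and $0<f_0\leq1$. For $\beta\in[\beta_-,\beta_+]$, let
$\Theta_\beta$ be the set of $\theta$ such that
\[
\eta(x)=\beta x,\qquad G([u_-,u_+])=1,\qquad
F\text{ has a density on $[0,1]$ that is at least }f_0.
\]
The intercept is part of $U$. Neither $F$ nor $G$ needs to be smooth. Put
$v_0=e^{-u_+}$, $v_1=e^{-u_-}$ and
\[
\Pi(s)=(s+v_1)(s+v_0)(s-1)(s-e^\beta),\qquad
\J(s_1,s_2)=\int_{s_1}^{s_2}|\Pi(s)|^{-1/2}\dd s.
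\]
The exponent and the rate are
\begin{equation}\label{rate}
\omega(\beta)=\frac{\J(-\infty,-v_1)}{\J(-v_0,1)},\qquad
r_\nu(\beta)=\{\nu^{1/2}(\log\nu)^{K-1}\}^{-\omega(\beta)}.
\end{equation}

Our estimator uses $\beta_\pm$ and $u_\pm$ but not $\beta$, and is computed in
three steps. For a function $h$ on $[0,1]$, let
$\langle h\rangle=\int_0^1h(x)\dd x$, let $\|h\|_2$ be its $L^2$ norm, and let
$\A h$ be its antiderivative with $\langle\A h\rangle=0$.

{\it Step 1: derivatives.}\quad
Let $\kappa_j(x)=L^{(j)}(\beta x)$ for $1\leq j\leq q$. Divide $[0,1]$ into
$M=\lceil n^{1/2}\rceil$ bins of equal length. In view of \eqref{key}, define
$\hat\kappa_j$ on each bin as $\Psi_j$ of the average of $b(D_i)$ over that
bin. On an empty bin, set $\hat\kappa_j=0$.

{\it Step 2: relative capture probabilities.}\quad
We have $\kappa_j=\langle\kappa_j\rangle+\beta\A\kappa_{j+1}$ for $j<q$.
Accordingly, let $\hat\beta$ be a point of the grid
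$\{\beta_-+i/M:i=0,1,\ldots\}\cap[\beta_-,\beta_+]$ nearest to
\begin{equation}\label{slope}
\|\A(\hat\kappa_1-\langle\hat\kappa_1\rangle)\|_2\big/\|\A^2\hat\kappa_2\|_2,
\end{equation}
with $\hat\beta=\beta_-$ if the denominator vanishes. Write
$L(\beta x)=\tau+\ell(x)$, where $\langle\ell\rangle=0$. Iterating the same
relation gives
\begin{equation}\label{ell}
\ell=\sum_{j=1}^{q-1}\beta^j\langle\kappa_j\rangle\A^j1+\beta^q\A^q\kappa_q.
\end{equation}
Define $\hat\ell$ by substituting $\hat\beta$ and $\hat\kappa_j$ in
\eqref{ell}. Let $\hat F$ be the distribution that gives $X_i$ a mass
proportional to $b_0(D_i)\exp\{-\hat\ell(X_i)\}$.

{\it Step 3: the constant $\tau$.}\quad
For each $\beta$, put
\[
\lambda=\frac{\pi\J(e^\beta,\infty)}{\J(1,e^\beta)},\qquad
\Lambda=\frac{\pi\J(-v_0,1)}{\J(1,e^\beta)},\qquad
N=\big\lceil\Lambda^{-1}\log\{n^{1/2}(\log n)^q\}\big\rceil.
\]
For $\xi\in[0,\pi]$, let $x_\beta(\xi)$ be the solution $x\in[0,1]$ of
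$\xi=\pi\J(e^{\beta x},e^\beta)/\J(1,e^\beta)$. Define the linear functional
\[
W_\beta h=\frac1\pi\int_0^\pi\Big\{1+2\sum_{k=1}^N\cosh(k\lambda)\cos(k\xi)
\Big\}h\{x_\beta(\xi)\}\dd\xi.
\]
Let $\hat\tau$ be the point of $[\log g(u_-),0]$ nearest to
$W_{\hat\beta}\{\log g(\hat\beta\,\cdot+u_-)-\hat\ell\}$. The abundance
estimator is
\[
\hat\nu=\max\Big[n,\ \sum_{i=1}^nb_0(D_i)\exp\{-\hat\tau-\hat\ell(X_i)\}\Big].
\]
If $n\leq2$, take $\hat\nu=n$, $\hat\beta=\beta_-$ and $\hat F$ uniform.

\begin{theorem}\label{thm-rate}
Assume Model \eqref{model} with $K\geq3$, and let
$\beta\in[\beta_-,\beta_+]$. Then $0<\omega(\beta)<1$, and the following hold.
\begin{itemize}
\item[(a)] There is a constant $C$, depending only on $K,\beta_\pm,u_\pm$ and
$f_0$, such that for all $\nu\geq3$, all $\theta\in\Theta_\beta$ and all
missingness mechanisms,
\[
\e(\hat\nu/\nu-1)^2\leq Cr_\nu(\beta)^2,\qquad
\e\Big\{(\hat\beta-\beta)^2+\sup_x|\hat F(x)-F(x)|^2\Big\}\leq C/\nu.
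\]
\item[(b)] For every fixed $\delta\in(0,1]$,
\[
\liminf_{\nu\to\infty}\ r_\nu(\beta)^{-2}\,\inf_{\breve\nu}\,\sup\
\e(\breve\nu/\nu'-1)^2>0.
\]
The infimum is over all estimators based on the full data. The supremum is over
abundances $\nu'\in[\nu,2\nu]$, parameters $\theta\in\Theta_\beta$, and
mechanisms with missing probability at most $\delta$. The bound holds even if it
is known that $Y=U$, that $F$ is uniform and that the slope is $\beta$.
\end{itemize}
\end{theorem}

The root-$\nu$ rate available under MAR is therefore lost as soon as a fixed
fraction of the values may be missing for unknown reasons. The recorded values
of $Y$ can then improve the constant but not the order. Each occasion beyond
the third improves the order by a factor $(\log\nu)^{\omega}$ and leaves the
exponent unchanged.

\begin{remark}
The exponent depends only on the ranges of the observed and latent effects. In
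Scenario A of \citet{liu25} the logit can be written as $-2+3X$ with
$X\in[0,1]$. Suppose this covariate is always recorded, and add an independent
latent term of absolute value at most one. Then $\beta=3$,
$[u_-,u_+]=[-3,-1]$ and $\omega\approx0.51$.
\end{remark}

\subsection{An extension}

Model \eqref{model} is of type $M_h$ in the classification of \citet{otis78}.
To allow an arbitrary behavioral response (type $M_{bh}$), assume only that
$g\{\eta(X)+U\}$ is the capture probability of an individual not yet caught,
with $U$ independent of $X$. Let $D^\circ$ be the occasion of first capture,
and set $D^\circ=0$ if there is none. The probabilities $g(1-g)^{k-1}$,
$1\leq k\leq K$, span the same space as $g,\ldots,g^{(q)}$. So \eqref{moments}
holds for $D^\circ$ with new functions $b_j$, starting with
\[
b_0(d)=I(d=1),\qquad b_1(d)=I(d=2),\qquad b_2(d)=2I(d=3)-I(d=2).
\]
A bin average $y_0$ of $b_0$ may now vanish. In Step 1 we replace it by
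$\chi(y_0)$, where $\chi$ is a fixed smooth positive function on $[0,1]$ that
equals the identity on $[g(u_-),1]$. We take $\hat F$ uniform if all its
weights vanish.

To allow time effects (type $M_{th}$), replace \eqref{model} by
\begin{equation}\label{model-t}
\pr(D_{(k)}=1\mid X,Y)=g(\alpha_k+\beta X+U),\qquad \alpha_1=0,
\end{equation}
where $X$ is real, $U$ is independent of $X$, and the captures are
conditionally independent.

\begin{theorem}\label{thm-ext}
Let $K\geq3$.
\begin{itemize}
\item[(a)] Under an arbitrary behavioral response, Theorems \ref{thm-id}(a),
\ref{thm-ci} and \ref{thm-rate} hold under their stated conditions on $\theta$,
with $D^\circ$ in place of $D$ and the changes just described.
\item[(b)] In Model \eqref{model-t}, suppose that $\beta\neq0$ and $X$ has no
atoms. Then the distribution of $(X,D_{(1)},\ldots,D_{(K)})$ given $D>0$
determines $\pr(D>0)$ among all values of $(\alpha,\beta,F,G)$.
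\end{itemize}
\end{theorem}

Part (a) uses no recaptures, so it also covers removal experiments. Part (b)
covers lists with unequal capture rates.

\section{Discussion}

Under Model \eqref{model}, a continuous observed effect and three occasions can
take the place of both the MAR assumption and a parametric mixing distribution.
Independence and additivity on the logit scale are real assumptions, however.
If $G$ may depend freely on $x$, the examples of \citet{link03} apply at each
$x$. The assumptions do have observable consequences, such as
$\kappa_1'=\beta\kappa_2$ when $\eta$ is linear. In the setting of Theorem
\ref{thm-rate}, the loss of accuracy comes from the single constant $\tau$,
which converts relative abundance into absolute abundance.

Our results are theoretical, and we have not studied finite-sample performance.
The limit $\nu_L$ requires a nonconvex optimization, and the constants in
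Theorem \ref{thm-rate} are not optimized. The rate is established only for a
linear effect of a scalar covariate and known bounds on $U$. We do not know
whether a maximum empirical likelihood estimator attains it, or whether Theorem
\ref{thm-ext} extends to simultaneous time and behavioral effects.

\appendix
\section{Proofs}

\subsection{Two lemmas}

\begin{lemma}\label{lem-L}
For every $G$, the function $L$ extends holomorphically to the strip
$|\im t|<\pi$, with $L(\bar t)=\overline{L(t)}$ and $0<\im L(t)<\im t$ for
$0<\im t<\pi$. On the real line, $L'$ is positive, bounded and tends to zero at
$+\infty$. In particular, it is not constant.
\end{lemma}

\begin{proof}
With $s=e^t$ and $v=e^{-u}$ we have $g(t+u)=s/(s+v)$. This is bounded uniformly
in $u$ on compact subsets of the strip, so $m$ is holomorphic there. For
$0<\im t<\pi$, its argument $\arg s-\arg(s+v)$ lies in $(0,\im t)$. The open
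sector of such arguments is convex, so it contains $m(t)$. We may therefore
take the principal logarithm. For real $t$,
$0<m'=\int g(1-g)\dd G\leq\min(m,1-m)$ and $m(\infty)=1$.
\end{proof}

\begin{lemma}\label{lem-rigid}
Let $\psi$ and $\tilde\psi$ be real analytic on $\mathbb R$, with $\psi$ not
constant. There is a countable set $\mathcal N$ with the following property. If
$t\notin\mathcal N$, $\psi(t)=\tilde\psi(\tilde t)$ and
$\psi'(t)=\tilde\psi'(\tilde t)$, then $\psi(t+r)=\tilde\psi(\tilde t+r)$ for
all real $r$.
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the set of pairs $(t,\tilde t)$ with
$\psi(t)=\tilde\psi(\tilde t)$ and $\psi'(t)=\tilde\psi'(\tilde t)\neq0$. Let
$\mathcal N$ consist of the zeros of $\psi'$ and the first coordinates of the
isolated points of $\mathcal Z$. It is countable.

A pair as in the statement is a non-isolated point of $\mathcal Z$. Near
$y=\psi(t)$, the functions $\psi$ and $\tilde\psi$ have analytic local inverses
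that send $y$ to $t$ and $\tilde t$. The derivatives of these inverses agree
along a sequence $y_i\to y$ with $y_i\neq y$, and hence in a neighborhood of
$y$. So the inverses differ by the constant $t-\tilde t$. This proves the
identity for small $r$, and analyticity extends it to all $r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-id}}

{\it Part (a).}\quad
The measure $\mu=\mu_\theta=\mu_{\tilde\theta}$ has the same null sets as $F$
and $\tilde F$. By \eqref{key},
$L^{(j)}\{\eta(x)\}=\tilde L^{(j)}\{\tilde\eta(x)\}$ for $j=1,2$ and almost all
$x$. Apply Lemma \ref{lem-rigid} to $L'$ and $\tilde L'$. As $\eta(X)$ has no
atoms, $\eta(x)\notin\mathcal N$ for almost all $x$. Integrating the resulting
identity from $r$ to $\infty$ gives, for almost all $x$,
\[
m\{\eta(x)+r\}=\tilde m\{\tilde\eta(x)+r\}\qquad\text{for all }r.
\]
Taking $r=0$ shows that
${\rm d}F/p_\theta={\rm d}\mu/m(\eta)={\rm d}\tilde F/p_{\tilde\theta}$. Hence
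$p_{\tilde\theta}=p_\theta$ and $\tilde F=F$. Since $\tilde m$ is strictly
increasing, $\tilde\eta-\eta$ equals a constant $t_0$ almost everywhere.
Finally, $m$ is the distribution function of an independent logistic variable
minus $U$. The logistic characteristic function has no zeros, so
$m=\tilde m(\cdot+t_0)$ implies the assertion about $\tilde G$.

{\it Part (b).}\quad
For $\gamma>1$, put $\tilde m(t)=m(t/\gamma)^\gamma$. We first check that
$\tilde m$ arises from a distribution $\tilde G$. This is a known closure
property of complete Bernstein functions \citep[Chapter 7]{schilling12}, and
the argument is short. By Lemma \ref{lem-L}, the function
$s\mapsto\exp\{\gamma L(\gamma^{-1}\log s)\}$ is holomorphic off
$(-\infty,0]$, is positive on $(0,\infty)$, and maps the upper half-plane into
itself. By Theorem 6.2 of \citet{schilling12}, any such function with a finite
limit at $0+$ has the form
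\[
a_0+a_1s+\int_{(0,\infty)}\frac{s}{s+v}\dd\sigma(v)
\]
with $a_0,a_1\geq0$ and a positive measure $\sigma$. Our function has limits
$0$ at $0+$ and $1$ at $\infty$. So $a_0=a_1=0$ and $\sigma$ is a probability
measure. Let $\tilde G$ be its image under $v\mapsto-\log v$.

Set $\tilde\eta=\gamma\eta$ and
${\rm d}\tilde F=m(\eta)^{1-\gamma}\dd F/Z_\gamma$, where
$Z_\gamma=\int m(\eta)^{1-\gamma}\dd F$. Since
$\tilde m(\tilde\eta)=m(\eta)^\gamma$ and
$\tilde m'(\tilde\eta)=m(\eta)^{\gamma-1}m'(\eta)$,
\[
\tilde m^{(j)}(\tilde\eta)\dd\tilde F=Z_\gamma^{-1}m^{(j)}(\eta)\dd F,
\qquad j=0,1.
\]
When $K=2$, the functions $b_0$ and $b_1$ span all functions on $\{1,2\}$. So
\eqref{moments} gives $P_{\tilde\theta}=P_\theta$ and
$p_{\tilde\theta}=p_\theta/Z_\gamma$. Because $m(\eta)$ is less than one and
bounded away from zero, $Z_\gamma$ is finite and increases continuously from
$1$ to $\infty$ with $\gamma$.

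{\it Part (c).}\quad
We begin with a construction that is also used for Theorem \ref{thm-rate}. Let
$|w|\leq1$, $\bar w=\int w\dd G$ and $0<\epsilon\leq\delta/4$. Define
\[
{\rm d}\tilde G=(1+\epsilon w)\dd G/(1+\epsilon\bar w).
\]
Under $G$, record $Y=U$ with probability $1-\delta/2$. Under $\tilde G$, record
it with probability $(1-\delta/2)/\{1+\epsilon w(U)\}$, which lies in
$[1-\delta,1]$. Let $Q$ and $\tilde Q$ be the resulting distributions of
$(X,D,R,RY)$, restricted to $D>0$ and not normalized. Direct substitution shows
that $(1+\epsilon\bar w)\tilde Q-Q$ vanishes on $\{R=1\}$. On $\{R=0,D=k\}$ it
has density $\epsilon\Delta_k\{\eta(x)\}$ with respect to $F$, where
\begin{equation}\label{Delta}
\Delta_k(t)=\binom Kk\int g(t+u)^k\{1-g(t+u)\}^{K-k}w(u)\dd G(u),
\qquad 1\leq k\leq K.
\end{equation}

Now let $V\subset L^2(G)$ be spanned by the finitely many functions
$u\mapsto g\{\eta(x)+u\}^k$, $1\leq k\leq K$. Each element of $V$ is a rational
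function of $e^u$ that vanishes at $e^u=0$. It cannot equal one on an infinite
set, so $1\notin V$. Let $w$ be the residual from the orthogonal projection of
$1$ on $V$, scaled so that $|w|\leq1$. Then $\bar w>0$ and all the
$\Delta_k\{\eta(x)\}$ vanish. Hence $\tilde Q=Q/(1+\epsilon\bar w)$, as
required. \qed

\subsection{Proof of Theorem \ref{thm-ci}}

By the inequality of \citet{massart90},
\[
\pr\{d_{\rm KS}(P_n,P_\theta)>e_n\mid n\}\leq2\exp(-2ne_n^2)=a/(2n),
\qquad n\geq1.
\]
Outside this event, $\bar p\geq p_\theta$. By Hoeffding's inequality,
$n\leq\nu p_\theta+\{\nu\log(2/a)/2\}^{1/2}$ with probability at least
$1-a/2$. When both bounds hold, $\nu_L\leq\nu$. This proves (a).

For (b), we claim that
\begin{equation}\label{usc}
\theta_i\in\Theta(\mathcal H)\ \text{ and }\
d_{\rm KS}(P_{\theta_i},P_\theta)\to0
\quad\text{imply}\quad\limsup_i p_{\theta_i}\leq p_\theta.
\end{equation}
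The harmonic functions $\im L_i$ are bounded by $\pi$ on the strip, so the
derivatives $L_i'$ are locally uniformly bounded there. Take a subsequence
along which $p_{\theta_i}$ tends to its upper limit. By Montel's theorem and
the compactness of $\mathcal H$, we may also assume that $L_i'\to\tilde\psi$
locally uniformly on the strip and $\eta_i\to\tilde\eta$ uniformly. The limit
$\tilde\psi$ is analytic, and $L_i''\to\tilde\psi'$ locally uniformly.

The map $(x,d)\mapsto x+2d$ is a homeomorphism onto its image, so
$P_{\theta_i}\to P_\theta$ and $\mu_{\theta_i}\to\mu_\theta$ weakly. For
continuous $\phi$, \eqref{moments} gives
\begin{align*}
\int\phi(x)b_1(d)\dd P_{\theta_i}&=\int\phi\,L_i'(\eta_i)\dd\mu_{\theta_i},\\
\int\phi(x)b_2(d)\dd P_{\theta_i}
&=\int\phi\,\{L_i''(\eta_i)+L_i'(\eta_i)^2\}\dd\mu_{\theta_i}.
\end{align*}
Pass to the limit and compare with the same identities for $\theta$. We obtain
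$\tilde\psi(\tilde\eta)=L'(\eta)$ and $\tilde\psi'(\tilde\eta)=L''(\eta)$
$\mu_\theta$-almost everywhere. By Lemma \ref{lem-rigid},
$\tilde\psi\{\tilde\eta(x)+\cdot\}=L'\{\eta(x)+\cdot\}$ for almost all $x$.
Since $L_i'>0$, \eqref{total} yields, for every finite $r_0$,
\begin{align*}
\liminf_i\frac1{p_{\theta_i}}
&\geq\lim_i\int\exp\Big[\int_0^{r_0}L_i'\{\eta_i(x)+r\}\dd r\Big]
\dd\mu_{\theta_i}(x)\\
&=\int\exp\Big[\int_0^{r_0}L'\{\eta(x)+r\}\dd r\Big]\dd\mu_\theta(x).
\end{align*}
Letting $r_0\to\infty$ proves \eqref{usc}.

As $\nu\to\infty$, we have $n/\nu\to p_\theta$ and $e_n\to0$ in probability.
With probability tending to one,
\[
p_\theta\leq\bar p\leq\sup\{p_{\theta'}:\theta'\in\Theta(\mathcal H),\
d_{\rm KS}(P_{\theta'},P_\theta)\leq2e_n\}.
\]
By \eqref{usc}, $\bar p\to p_\theta$ in probability, and so $\nu_L/\nu\to1$.
\qed

\subsection{The extrapolation functional}

In this subsection and the next two, $C$ and $c$ denote positive constants that
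depend only on $K,\beta_\pm,u_\pm$ and $f_0$. The symbol $\asymp$ means
equality up to such constants.

By the Schwarz--Christoffel formula,
\[
\zeta(s)=\frac{\pi}{\J(1,e^\beta)}\int_{e^\beta}^s\Pi(s')^{-1/2}\dd s'
\]
maps the upper half-plane conformally onto the rectangle $0<\re\zeta<\Lambda$,
$0<\im\zeta<\pi$, and is continuous up to the boundary. It sends
$e^\beta,\infty,-v_1,-v_0,1$ to $0,\lambda,\Lambda,\Lambda+i\pi,i\pi$,
respectively. The two horizontal sides have equal length, so
\[
\omega=1-\lambda/\Lambda\in(0,1).
\]
Let $\Omega$ be the Riemann sphere with the segment $[-v_1,-v_0]$ removed. By
reflection, $z(s)=\cosh\zeta(s)$ extends to a conformal map of $\Omega$ onto
the open ellipse $\{\cosh\zeta:|\re\zeta|<\Lambda\}$. This map commutes with
conjugation, takes $[1,e^\beta]$ onto $[-1,1]$, and satisfies
\[
z(\infty)=\cosh\lambda,\qquad z[\exp\{\beta x_\beta(\xi)\}]=\cos\xi.
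\]

We also need regularity in $\beta$. Substitute
$2s=e^\beta+1+(e^\beta-1)\cos\xi'$ in the equation defining $x_\beta$. Then
${\rm d}\xi/{\rm d}\xi'$ is proportional to $\{(s+v_0)(s+v_1)\}^{-1/2}$, which
is positive and smooth. Hence $x_\beta$ extends to an even $2\pi$-periodic
function that decreases on $[0,\pi]$ and is jointly smooth in $(\beta,\xi)$.
After affine substitutions that fix the limits of integration, we see that
$\lambda$, $\Lambda$ and $\omega$ are smooth in $\beta$. In particular,
$\omega$ is Lipschitz and bounded away from $0$ and $1$ on $[\beta_-,\beta_+]$.
For $n\geq3$, the choice of $N$ gives
\begin{equation}\label{balance}
e^{-N\Lambda}N^q\asymp n^{-1/2},\qquad
e^{-N(\Lambda-\lambda)}\asymp r_n(\beta),\qquad
e^{N\lambda}N^{-q}\asymp n^{1/2}r_n(\beta).
\end{equation}

\begin{lemma}\label{lem-W}
Let $n\geq3$, $\beta\in[\beta_-,\beta_+]$ and $G([u_-,u_+])=1$. Then
$W_\beta1=1$, and
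\begin{itemize}
\item[(i)] $|W_\beta\{L(\beta\,\cdot)-\log g(\beta\,\cdot+u_-)\}|
\leq Cr_n(\beta)$;
\item[(ii)] $|W_\beta h|\leq Cn^{1/2}r_n(\beta)\|h\|_{C^q}$ for
$h\in C^q[0,1]$;
\item[(iii)] there is a function $\phi_\beta$ with
$\sup|\phi_\beta|\leq Cn^{1/2}r_n(\beta)$ such that
$W_\beta\A^qh=\langle\phi_\beta h\rangle$ for all bounded $h$.
\end{itemize}
\end{lemma}

\begin{proof}
If $h\{x_\beta(\xi)\}$ has cosine series $\sum_{k\geq0}c_k\cos k\xi$, then
$W_\beta h=\sum_{k\leq N}c_k\cosh k\lambda$. In particular $W_\beta1=1$.

(i) Consider $\int(s+v_1)/(s+e^{-u})\dd G(u)$ for $s\in\Omega$. For real $s$
the integrand is positive. For non-real $s$ it either equals one or has
imaginary part of sign opposite to that of $\im s$. The integral therefore
avoids $(-\infty,0]$. Its principal logarithm $f$ is holomorphic on $\Omega$,
with
\[
|\im f|<\pi,\qquad f(\infty)=0,\qquad f(e^t)=L(t)-\log g(t+u_-).
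\]
The function $f\{z^{-1}(\cosh\zeta)\}$ is holomorphic for $|\re\zeta|<\Lambda$,
even, $2\pi i$-periodic and real on the imaginary axis. So it equals
$\sum_kc_k\cosh k\zeta$, where the real numbers $c_k$ are the cosine
coefficients associated with the function in (i). At $\zeta=y+i\xi$ its
imaginary part is $\sum_kc_k\sinh(ky)\sin(k\xi)$. Taking Fourier coefficients
and letting $y\uparrow\Lambda$ gives $|c_k|\sinh(k\Lambda)\leq4$. At
$\zeta=\lambda$ the series sums to $f(\infty)=0$. Hence
\[
\Big|\sum_{k\leq N}c_k\cosh k\lambda\Big|
=\Big|\sum_{k>N}c_k\cosh k\lambda\Big|\leq Ce^{-N(\Lambda-\lambda)},
\]
and \eqref{balance} applies.

(ii) The function $h\circ x_\beta$ is periodic and of class $C^q$, so
$|c_k|\leq C(1+k)^{-q}\|h\|_{C^q}$. Now use
$\sum_{k\leq N}(1+k)^{-q}e^{k\lambda}\leq Ce^{N\lambda}N^{-q}$ and
\eqref{balance}.

(iii) The operator $\A^q$ has kernel $(x-y)_+^{q-1}/(q-1)!$ plus a polynomial
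in $x$ of degree less than $q$, whose coefficients are bounded uniformly in
$y\in[0,1]$. Let $\phi_\beta(y)$ be the result of applying $W_\beta$ to this
kernel in the variable $x$. The polynomial part is covered by (ii). For the
other part, let $\xi_y\in[0,\pi]$ satisfy $x_\beta(\xi_y)=y$. Its $k$th cosine
coefficient, for $k\geq1$, is a constant multiple of
\[
\int_{-\xi_y}^{\xi_y}\{x_\beta(\xi)-y\}^{q-1}\cos(k\xi)\dd\xi.
\]
The first factor and its first $q-2$ derivatives vanish at both limits.
Integrating by parts $q$ times bounds the integral by $Ck^{-q}$, uniformly in
$y$. We conclude as in (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm-rate}(a)}

The vectors $b(1),\ldots,b(K)$ have a compact convex hull on which
$y_0\geq1/K$, so each $\Psi_j$ is smooth there. It follows that $\hat\kappa_j$,
$\hat\ell$, $\hat\tau$ and $\hat\nu/\nu$ are bounded by $C$. We may therefore
assume that $\nu$ is large.

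Under $P_\theta$, the density of $X$ is at least $f_0g(u_-)$. Let $\mathcal E$
be the event that $n\geq g(u_-)\nu/2$ and every bin contains at least
$f_0g(u_-)n/(2M)$ captured individuals. Chernoff's bound gives
$\pr(\mathcal E^c)\leq C/\nu\leq Cr_\nu(\beta)^2$, so $\mathcal E^c$ can be
neglected. Condition on $n$ and on the bin of each captured individual, and
suppose that $\mathcal E$ holds. Write $\e'$ and $\pr'$ for conditional
expectation and probability, and put $\|Z\|_*=(\e'Z^4)^{1/4}$.

{\it The derivatives.}\quad
We show that for every bounded nonrandom $\phi$ and $1\leq j\leq q$,
\begin{equation}\label{weak}
\|\langle\phi(\hat\kappa_j-\kappa_j)\rangle\|_*\leq Cn^{-1/2}\sup|\phi|.
\end{equation}
The observations are conditionally independent, and identically distributed
within each bin. The function $x\mapsto\e\{b(D)\mid X=x,D>0\}$ has Lipschitz
constant at most $C$, by \eqref{moments} and
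$\pr(D>0\mid X=x)\geq g(u_-)$. So the mean of a bin average is within $C/M$ of
its value at any point of the bin. Each bin holds at least $cn^{1/2}$
observations. By \eqref{key} and a second-order expansion of $\Psi_j$,
\[
\sup_x|\e'\hat\kappa_j(x)-\kappa_j(x)|\leq Cn^{-1/2}.
\]
Since $\Psi_j$ is Lipschitz, we also have
$\|\hat\kappa_j(x)-\e'\hat\kappa_j(x)\|_*\leq Cn^{-1/4}$. The centered part of
$\langle\phi\hat\kappa_j\rangle$ is thus a sum of $M$ independent centered
terms $Z_l$ with $\|Z_l\|_*\leq CM^{-1}n^{-1/4}\sup|\phi|$. The inequality
$\e'(\sum_lZ_l)^4\leq3(\sum_l\|Z_l\|_*^2)^2$ now gives \eqref{weak}.

{\it The slope and the curve.}\quad
With $\kappa_j$ in place of $\hat\kappa_j$, the ratio \eqref{slope} equals
$\beta$. Its denominator is then positive, for otherwise $L'$ would be
constant. It is also continuous in $(\beta,G)$, which ranges over a compact set
when $G$ has the weak topology. So the denominator is at least $c$.

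The operators in \eqref{slope} have bounded kernels. By \eqref{weak} and
Jensen's inequality, the errors in the numerator and denominator have
$\|\cdot\|_*$ norm at most $Cn^{-1/2}$. As $\hat\beta$ is bounded,
$|\hat\beta-\beta|$ is at most $C$ times the sum of $1/M$ and the absolute
values of these two errors. Moreover $\sup|\A^qh|\leq C\|\A h\|_2$, because
$q\geq2$. Using \eqref{ell}, we obtain
\begin{equation}\label{curve}
\|\hat\beta-\beta\|_*+\big\|\sup|\hat\ell-\ell|\big\|_*\leq Cn^{-1/2}.
\end{equation}

{\it The constant.}\quad
Since $\tau\in[\log g(u_-),0]$ and $W_{\hat\beta}1=1$, the error
$|\hat\tau-\tau|$ is at most
\[
|W_{\hat\beta}\{\log g(\hat\beta\,\cdot+u_-)-L(\hat\beta\,\cdot)\}|
+|W_{\hat\beta}\{L(\hat\beta\,\cdot)-L(\beta\,\cdot)\}|
+|W_{\hat\beta}(\hat\ell-\ell)|.
\]
The function in the second term has $C^q$ norm at most $C|\hat\beta-\beta|$.
Put
\[
T=n^{1/2}\Big(|\hat\beta-\beta|
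+\sum_{j=1}^{q-1}|\langle\hat\kappa_j-\kappa_j\rangle|\Big).
\]
By \eqref{ell}, $\hat\ell-\ell$ is $\hat\beta^q\A^q(\hat\kappa_q-\kappa_q)$
plus a function of $C^q$ norm at most $Cn^{-1/2}T$. Lemma \ref{lem-W} holds for
every slope with the same $L$, so we may apply it at $\hat\beta$. This gives
\[
|\hat\tau-\tau|\leq Cr_n(\hat\beta)\{1+T+|Z(\hat\beta)|\},\qquad
Z(\beta')=\frac{\langle\phi_{\beta'}(\hat\kappa_q-\kappa_q)\rangle}
{r_n(\beta')}.
\]
By \eqref{weak} and \eqref{curve}, $\|T\|_*\leq C$ and
$\|Z(\beta')\|_*\leq C$ for each fixed $\beta'$. We handle the random index by
Le Cam's discretization device. Summing over the grid, and using the
Cauchy--Schwarz and Markov inequalities,
\[
\e'Z(\hat\beta)^2
\leq\sum_{\beta'}\|Z(\beta')\|_*^2\,\pr'(\hat\beta=\beta')^{1/2}
\leq C\sum_{\beta'}(1+n^{1/2}|\beta'-\beta|)^{-2}\leq C.
\]
When $|\hat\beta-\beta|\leq1/\log n$, the Lipschitz property of $\omega$ gives
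$r_n(\hat\beta)\leq Cr_n(\beta)$. The complementary event has conditional
probability at most $C(\log n)^4/n^2\leq C/n$, and $\hat\tau$ is bounded. Since
$n\asymp\nu$ on $\mathcal E$,
\begin{equation}\label{tau}
\e'(\hat\tau-\tau)^2\leq Cr_\nu(\beta)^2.
\end{equation}

{\it Conclusion.}\quad
Let $S(x)=\nu^{-1}\sum_{i=1}^nb_0(D_i)I(X_i\leq x)/m(\beta X_i)$. As
$b_0(0)=0$, this is unconditionally an average over all $\nu$ individuals of
independent bounded terms with mean $F(x)$. The maximal inequality for bounded
Vapnik--Chervonenkis classes \citep[Theorem 2.14.1]{vdv96} gives
$\e\sup|S-F|^2\leq C/\nu$. Taking the maximum with $n\leq\nu$ cannot increase
the error of $\hat\nu$, so
\begin{align*}
|\hat\nu/\nu-1|&\leq C(|\hat\tau-\tau|+\sup|\hat\ell-\ell|+\sup|S-F|),\\
\sup|\hat F-F|&\leq C(\sup|\hat\ell-\ell|+\sup|S-F|).
\end{align*}
The result follows from \eqref{curve} and \eqref{tau}. \qed

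\subsection{Proof of Theorem \ref{thm-rate}(b)}

Let $F$ be uniform and $Y=U$. Choose $G$ so that $e^{-U}$ has the arcsine
density $\pi^{-1}\{(v-v_0)(v_1-v)\}^{-1/2}$ on $(v_0,v_1)$. Define $N$ as in
Step 3 with $\nu$ in place of $n$. Let $T_N$ be the Chebyshev polynomial with
$T_N(\cosh\zeta)=\cosh N\zeta$, and put
\[
H(s)=e^{-N\Lambda}\,\frac{\{z(s)^2-1\}^q}{(\cosh\Lambda)^{2q}}\,T_N\{z(s)\},
\qquad w(u)=\re H(-e^{-u}+i0).
\]
The function $H$ is holomorphic on $\Omega$, satisfies $|H|\leq1$, and has
conjugate boundary values on the two sides of the segment $[-v_1,-v_0]$.

Apply Cauchy's formula to $H(s)\{(s+v_0)(s+v_1)\}^{-1/2}$, which vanishes at
infinity, and shrink the contour onto the segment. At $s=-v\pm i0$ the square
root equals $\pm i\{(v-v_0)(v_1-v)\}^{1/2}$, and the endpoint singularities are
integrable. The function is therefore $\int w(u)(s+e^{-u})^{-1}\dd G(u)$.
Multiplying by $s=e^t$,
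\begin{equation}\label{cauchy}
\int g(t+u)w(u)\dd G(u)=\frac{e^tH(e^t)}{\{(e^t+v_0)(e^t+v_1)\}^{1/2}}.
\end{equation}
Letting $t\to\infty$ and using \eqref{balance},
\[
\bar w=H(\infty)
=e^{-N\Lambda}(\sinh\lambda/\cosh\Lambda)^{2q}\cosh N\lambda
\asymp r_\nu(\beta).
\]

Repeated differentiation of $T_N(\cos\xi)=\cos N\xi$ shows that
$|T_N^{(j)}(y)|\leq CN^j(1-y^2)^{-j}$ for $|y|<1$ and $j\leq q$. By Leibniz's
rule, the derivatives of $(y^2-1)^qT_N(y)$ up to order $q$ are bounded by
$CN^q$ on $[-1,1]$. The map $z$ is analytic near $[1,e^\beta]$. Hence the
derivatives of \eqref{cauchy} of orders $0,\ldots,q$ are bounded on $[0,\beta]$
by $Ce^{-N\Lambda}N^q\leq C\nu^{-1/2}$. Each $\Delta_k$ in \eqref{Delta} is a
fixed linear combination of these derivatives, so
\[
|\Delta_k(t)|\leq C\nu^{-1/2},\qquad 0\leq t\leq\beta,\quad1\leq k\leq K.
\]

Use this $w$ in the construction from the proof of Theorem \ref{thm-id}(c).
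Fix a small $\epsilon_0\leq1/4$. Since $\nu\bar w\to\infty$, for large $\nu$ we
can choose $\epsilon\in[\epsilon_0\delta/2,\epsilon_0\delta]$ so that
$\nu'=\nu(1+\epsilon\bar w)$ is an integer. We compare abundance $\nu$ under
$G$ with abundance $\nu'$ under $\tilde G$. Both parameters lie in
$\Theta_\beta$, and $\nu<\nu'\leq2\nu$. In both cases the capture history is
uniformly distributed given the record, so it adds no information.

On $\{R=0,D=k\}$ the density of $Q$ is at least $c\delta$. It follows that,
uniformly,
\[
\frac{\nu'\dd\tilde Q}{\nu\dd Q}=1+O(\epsilon_0\nu^{-1/2}).
\]
The two distributions of a captured individual's record therefore have
chi-square divergence at most $C\epsilon_0^2/\nu$. By Pinsker's inequality,
samples of at most $2\nu$ records are within $C\epsilon_0$ in total variation.
The two binomial distributions of $n$ have means differing by at most
$C\epsilon_0\nu^{1/2}$. Their variances are of order $\nu$, with ratio tending
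to one. By the local limit theorem they are within $C\epsilon_0+o(1)$ in total
variation.

For small $\epsilon_0$ and large $\nu$, the two distributions of the full data
are thus within $1/2$ in total variation. Under at least one of them, any
estimator errs by at least $(\nu'-\nu)/2\geq c\epsilon_0\delta\nu r_\nu(\beta)$
with probability at least $1/4$. \qed

\subsection{Proof of Theorem \ref{thm-ext}}

{\it Part (a).}\quad
The proofs of Theorems \ref{thm-id}(a) and \ref{thm-ci} use the distribution of
$D$ only through \eqref{moments} and $b_j(0)=0$. The proof of Theorem
\ref{thm-rate}(a) uses two further facts. One is the form of
$\pr(D>0\mid X=x)$, which is unchanged. The other is that the function applied
to the bin averages is smooth on the convex hull of $b(1),\ldots,b(K)$ and
satisfies \eqref{key}. Inserting $\chi$ ensures the smoothness, and preserves
\eqref{key} because $\e\{b_0(D^\circ)\mid X=x,D^\circ>0\}\geq g(u_-)$. The
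lower bound persists since Model \eqref{model} is a submodel.

{\it Part (b).}\quad
We use a standard fact about convolution equations. Suppose that $h$ is bounded
and continuous and tends to zero at one end of the line. If $h*\sigma=0$ for a
nonzero compactly supported signed measure $\sigma$, then $h=0$.

To see this, note that the Fourier transform of $\sigma$ is a nonzero entire
function. The distributional transform of $h$ is supported on its real zeros,
which form a discrete set. For such a zero $\xi$, convolve $h$ with a Schwartz
function whose transform equals one near $\xi$ and has a compact support
containing no other zero. The result is a polynomial times $e^{i\xi x}$. It
tends to zero at one end, so it vanishes. Hence the transform of $h$ has empty
support.

Now suppose that two parameter values give the same distribution to the record
of a captured individual. The probability of capture on occasion $k$ alone is
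$e^{\alpha_k}$ times that of capture on occasion 1 alone, so
$\tilde\alpha=\alpha$. If all the $\alpha_k$ are equal, Theorem \ref{thm-id}(a)
applies. Otherwise, relabel the occasions and shift $U$ so that $\alpha_1=0$
and $\alpha_2\neq\alpha_3$.

Put $h(x)=L'(\beta x)$, $\tilde h(x)=\tilde L'(\tilde\beta x)$ and
$(\mathcal M_th)(x)=\int_0^1h(x+rt)\dd r$. For $k=2,3$,
\[
\int_0^1L'(\beta x+r\alpha_k)\dd r=
\begin{cases}
\dfrac1{\alpha_k}\log\dfrac{\pr(D_{(k)}=1\mid X=x,D>0)}
{\pr(D_{(1)}=1\mid X=x,D>0)},&\alpha_k\neq0,\\[3mm]
\pr(D_{(k)}=0\mid X=x,D_{(1)}=1),&\alpha_k=0.
\end{cases}
\]
The left side is therefore the same under both parameter values for $F$-almost
all $x$. As $F$ has no atoms, analyticity extends the equality to all real $x$.
By Lemma \ref{lem-L} this function is not constant, so $\tilde\beta\neq0$. Thus
\[
\mathcal M_{\alpha_k/\beta}h=\mathcal M_{\alpha_k/\tilde\beta}\tilde h,
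\qquad k=2,3.
\]
The averaging operators commute, which gives
\[
(\mathcal M_{\alpha_3/\tilde\beta}\mathcal M_{\alpha_2/\beta}
-\mathcal M_{\alpha_2/\tilde\beta}\mathcal M_{\alpha_3/\beta})h=0.
\]
The operator in parentheses is convolution with a compactly supported signed
measure. It sends the function $x\mapsto x$ to the constant
$(\alpha_2-\alpha_3)(1/\beta-1/\tilde\beta)/2$. If $\tilde\beta\neq\beta$, the
measure is nonzero and so $h=0$, contradicting $L'>0$.

Hence $\tilde\beta=\beta$. The same fact, applied to
$\mathcal M_{\alpha_2/\beta}(h-\tilde h)=0$, gives $\tilde L'=L'$ and so
$\tilde m=m$. Finally,
\[
1/\pr(D>0)=\e\{D_{(1)}/m(\beta X)\mid D>0\}
\]
is the same under both parameter values. \qed

\end{document}
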